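# The Price of a Battle without a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Battling-Bandits*, a learner repeatedly offers a multiset of $k$ out of $n$ arms and observes which one wins. We study the problem with no Condorcet winner and no assumption on the choice model, except that the order of presentation is irrelevant. There is always a lottery over arms such that no challenger beats $k-1$ independent draws from it with probability above $1/k$. We ask how many battles it takes to find a lottery that holds every challenger to $\alpha/k$. For an absolute constant $C$, whenever $\alpha\ge2$, $k\ge\alpha^C$ and $n\ge k\alpha^{C\ln\alpha}$, the answer is
$$(n/k)^{\Theta(k/\alpha)},$$
with absolute constants in the exponent. The algorithm fills most of each battle with copies of one arbitrary arm. The lower bound holds for adaptive randomized learners, even if they are told exact winning probabilities. In contrast, under pairwise-subset and random utility models, $O(n\ln n/\epsilon^2)$ battles achieve $\alpha=1+\epsilon$ for every $k$ and every $\epsilon\in(0,1]$.

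## 1 INTRODUCTION

Saha and Gopalan [19] introduced *Battling-Bandits* to extend dueling bandits from pairs to multisets of $k$ arms. They observed that a general choice model has $O(kn^k)$ parameters, and regarded it as intractable without further structure. They therefore generated battles from a pairwise preference matrix with a Condorcet winner, and found that the order of the optimal regret does not depend on $k$. They asked how the subset size affects learning under other choice models.

A large number of parameters does not by itself make learning hard. If one arm is the favorite in every battle that contains it, polynomial guarantees hold without a parametric model [1, 13]. For duels, even that assumption can be dropped. The *von Neumann winner*, a lottery that no arm beats on average, always exists, and it can be approximated to constant accuracy from nearly linearly many duels [7].

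We treat the remaining case: battles with neither structure nor a best arm. The target comes from the view, taken in [19], of a battle as a game among $k$ players. A symmetric equilibrium of this game is a lottery against which no arm wins more than its fair share $1/k$. We determine the cost of coming within a factor $\alpha$ of that share, up to a constant in the exponent, in the range stated in the abstract.

### Related Work

Work on battles has mostly assumed a Condorcet-type winner [1, 13, 19] or a utility model [20, 21], or has used a Borda objective [10]. Cai and Zheng [5] study symmetric equilibria of a closely related multiplayer game for populations of rankings and Plackett–Luce mixtures. They prove win-rate and self-play guarantees, and give a convex–concave formulation for random utilities.

The closest lower bounds concern general-sum games and a small additive error. Building on [2, 14], Rubinstein [18] proved a $2^{\Omega(k)}$ query bound for $k$ players with two actions each. Göös and Rubinstein [12] proved $n^{2-o(1)}$ for two players with $n$ actions. Deng et al. [6] amplify computational hardness for constantly many players, and Gao et al. [11] prove hardness for a strongly relaxed Sperner problem.

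Our game is symmetric, has a single prize, and allows a large multiplicative error. A learner may then place most of its probability on decoys and still succeed. This freedom is the source of our algorithm and the main obstacle to the lower bound.

### Proposed Work

The upper bound uses the repetitions that [19] allows. We fix most slots to one arm and solve the smaller game on the others.

For the lower bound, the choice model puts the arms in a battle through $O(\ln\alpha)$ tests. Each test removes a constant fraction of their total weight, unless they encode the answer to a hard search problem. A suitable challenger passes every test with its weight intact. Early tests can draw on many arms and so need few bits from each. This makes the total cost of the tests a geometric series, which is what gives the right exponent.

**Contributions.**

1. We give an algorithm, *Battling-Filler*, for arbitrary choice models. For fixed $\alpha>1$ and fixed confidence, it uses at most $n^{(1+o(1))k/\alpha}$ battles as $k\to\infty$ (Section 3.2).
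2. We prove a lower bound of $(n/k)^{\Omega(k/\alpha)}$ for $\alpha\ge2$, $k\ge\alpha^C$ and $n\ge k\alpha^{C\ln\alpha}$. The algorithm matches it throughout this range, up to the constant in the exponent (Section 4).

**Organization:** Section 2 defines the problem and states the main theorem. Section 3 gives a baseline for structured models and then the general algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2 PROBLEM SETUP

In each round the learner chooses a battle $S=(a_1,\dots,a_k)\in[n]^k$, with repetitions allowed. It observes a winning slot drawn from $P(\cdot\mid S)$, independently of the past. A *lottery* is a point of the simplex $\Delta_n$, and $e_a$ denotes a unit vector.

### 2.1 Subset Choice Models

A *choice model* is any family of distributions $P(\cdot\mid S)$ on $[k]$ such that permuting the slots of $S$ permutes the probabilities accordingly. Two subclasses serve for comparison.

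**Pairwise-subset models** [19]. Given a matrix $Q\in[0,1]^{n\times n}$ with $Q_{a,b}+Q_{b,a}=1$, set $P(i\mid S)=\frac{2}{k(k-1)}\sum_{j\ne i}Q_{a_i,a_j}$.

**Random utility models.** A latent user is drawn from a fixed distribution. Given the user, the slots receive independent scores, each with a law determined by its arm. The highest score wins, with ties broken by independent uniform variables. This includes multinomial logit and its mixtures. Taking the user to be a whole vector of scores gives multinomial probit with arbitrary covariance.

### 2.2 Measuring Performance

The *advantage* of arm $a$ against a lottery $p$ is
$$U_a(p)=k\,\mathbf E_{a_2,\dots,a_k\sim p}\,P\big(1\mid(a,a_2,\dots,a_k)\big),$$
where the draws are independent. If all $k$ slots are drawn from $p$, the winning arm is $a$ with probability $p_aU_a(p)$. Hence
$$\sum_a p_aU_a(p)=1.\tag{1}$$

**Definition 1.** A lottery $p$ is an *$\alpha$-winner* if $U_a(p)\le\alpha$ for every arm $a$.

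A $1$-winner exists by Nash's theorem for symmetric games [16]. For $k=2$ it is the von Neumann winner of [7].

In a pairwise-subset model, $U_a(p)=2\sum_bQ_{a,b}p_b$. If $a^*$ is a Condorcet winner, then $U_{a^*}(p)-1$ is twice the expected regret, as defined in [19], of a battle drawn from $p$. The only $1$-winner is then $a^*$ itself.

Let $T(n,k,\alpha)$ be the least budget of battles with which some adaptive randomized learner outputs an $\alpha$-winner with probability at least $2/3$ under every choice model.

**Theorem 2 (Main result).** *There is an absolute constant $C$ such that, whenever $\alpha\ge2$, $k\ge\alpha^C$ and $n\ge k\alpha^{C\ln\alpha}$,*
$$(n/k)^{k/(C\alpha)}\ \le\ T(n,k,\alpha)\ \le\ (n/k)^{Ck/\alpha}.$$

## 3 PROPOSED ALGORITHMS

### 3.1 Battling-Urn

We first record a baseline, which is not needed for Theorem 2. Its ingredients are known: reinforcement of winners with mutation [4], an update of Soft-Bayes type [17], and averaging under convexity [5, 8].

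**Algorithm 1: Battling-Urn** (horizon $T$, confidence $\delta$)

1. Set $\eta=\sqrt{\ln(n^2/\delta)/(2nT)}$ and $\kappa=\eta/(1-n\eta)$. Let $q_1$ be uniform.
2. For $t=1,\dots,T$, draw $k$ arms independently from $p_t=(1-n\eta)q_t+\eta\mathbf 1$. If arm $b$ wins, set $q_{t+1}=(q_t+\kappa e_b)/(1+\kappa)$.
3. Output $\bar p=\frac1T\sum_tp_t$.

**Proposition 3.** *Let $0<\epsilon\le1$ and $T\ge8n\ln(n^2/\delta)/\epsilon^2$. Under any choice model, with probability at least $1-\delta$,*
$$\max_a\frac1T\sum_{t=1}^TU_a(p_t)\le1+\epsilon.\tag{2}$$
*Under a pairwise-subset or random utility model, (2) implies that $\bar p$ is a $(1+\epsilon)$-winner.*

*Proof.* We have $n\eta\le1/2$ and $\kappa/(q_{t,a}+\kappa)=\eta/p_{t,a}$. Therefore
$$\mathbf E\left[\frac1{q_{t+1,a}}\,\Big|\,\text{past}\right]=\frac{(1+\kappa)(1-\eta U_a(p_t))}{q_{t,a}}.$$
So $q_{t,a}^{-1}\exp\sum_{j<t}(\eta U_a(p_j)-\kappa)$ is a supermartingale starting at $n$. Since $q_{t,a}\le1$, Markov's inequality and a union bound give, for all $a$,
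$$\sum_tU_a(p_t)\le T+2n\eta T+\frac{\ln(n^2/\delta)}\eta$$
with probability at least $1-\delta$. This implies (2).

For pairwise-subset models, $U_a$ is linear. For random utility models, condition on the user and on the score and tie-breaker of slot 1. Let $G_b$ be the conditional probability that slot 1 beats a slot holding $b$. Then $U_a(p)=k\,\mathbf E(\sum_bp_bG_b)^{k-1}$, which is convex in $p$. Jensen's inequality finishes both cases. □

### 3.2 Battling-Filler

By (1), if a fraction $\rho$ of a lottery is placed on best responses to it, then no arm has advantage above $1/\rho$. The rest of the lottery may be arbitrary. Placing it on a single arm leaves few battles to estimate.

**Algorithm 2: Battling-Filler** (factor $\alpha>1$, slack $0<\beta\le\min\{1,\alpha-1\}$, confidence $\delta$)

1. Set $\rho=1/(\alpha-\beta)$, $D=\ln(4k/\beta)$, and
$$m=\min\left\{k-1,\ \left\lceil\rho k+\sqrt{2\rho kD}+D\right\rceil\right\},\qquad N=n\binom{n+m-1}{m}.$$
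2. For each arm $a$ and each multiset $\{b_1,\dots,b_m\}$, play $(a,b_1,\dots,b_m,1,\dots,1)$ exactly $\lceil8k^2\beta^{-2}\ln(2N/\delta)\rceil$ times.
3. Let $\widehat P(1\mid S)$ be the observed winning frequency of slot 1 if $S$ was played, up to the order of slots $2,\dots,k$. Otherwise let it be $0$.
4. For $q\in\Delta_n$, put $p_q=(1-\rho)e_1+\rho q$. Let $\widehat U_a(q)$ be the advantage of $a$ against $p_q$ computed from $\widehat P$.
5. Find $q$ with $\langle q,\widehat U(q)\rangle=\max_a\widehat U_a(q)$, and output $p_q$.

Step 5 has a solution: take a Brouwer fixed point of the map sending $q$ to the Euclidean projection of $q+\widehat U(q)$ onto $\Delta_n$. This step uses no battles. We make no claim about its running time.

**Theorem 4 (Battling-Filler).** *Under any choice model, Algorithm 2 plays $N\lceil8k^2\beta^{-2}\ln(2N/\delta)\rceil$ battles and outputs an $\alpha$-winner with probability at least $1-\delta$.*

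*Proof.* By Hoeffding's inequality, all $N$ estimates are accurate to $\beta/(4k)$ with probability at least $1-\delta$. Assume this event.

The number of opponents drawn from $p_q$ that differ from arm 1 is dominated by $\mathrm{Bin}(k-1,\rho)$. By Bernstein's inequality, it exceeds $m$ with probability at most $e^{-D}=\beta/(4k)$. Hence $|\widehat U_a(q)-U_a(p_q)|\le\beta/2$ for all $a$ and $q$.

For the output, $\rho q\le p_q$ coordinatewise, so (1) gives
$$\max_aU_a(p_q)\le\langle q,U(p_q)\rangle+\beta\le\frac1\rho+\beta=\alpha.\qquad\square$$

For fixed $\alpha>1$ and $\delta$, taking $\beta=1/k$ gives $m=(1+o(1))k/\alpha$ and at most $n^{(1+o(1))k/\alpha}$ battles as $k\to\infty$.

*Proof of the upper bound in Theorem 2.* Take $\beta=1$ and $\delta=1/3$. For $C\ge2$, the hypotheses give $\alpha\le\sqrt k$ and $n/k\ge\alpha\ge2$. Thus $\ln k=O(k/\alpha)$ and $k/\alpha\le m=O(k/\alpha)$. It follows that
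$$N\le n(2en/m)^m\le n(2e\alpha n/k)^m=(n/k)^{O(k/\alpha)}.$$
The factor $O(k^2\ln N)$ is absorbed in the exponent. □

## 4 SAMPLE COMPLEXITY LOWER BOUND

**Theorem 5.** *For a sufficiently large absolute constant $C$, let $\alpha\ge2$, $k\ge\alpha^C$ and $n\ge k\alpha^{C\ln\alpha}$. Any learner that outputs an $\alpha$-winner with probability at least $2/3$ under every choice model needs at least $(n/k)^{k/(C\alpha)}$ battles. This holds even if playing $S$ reveals the whole distribution $P(\cdot\mid S)$.*

We reduce from inverting a random permutation. Section 4.1 turns that problem into a fixed-point problem, Section 4.2 builds the choice model, and Section 4.3 analyzes it. For vectors, $|\cdot|$ denotes the $\ell_1$ norm.

### 4.1 A Map with a Hidden Fixed Point

Let $V$ be a set of $M\ge2$ labels, and fix $s\in V$. For a permutation $\pi$ of $V$, let $z=\pi^{-1}(s)$. A *query* asks for $\pi(u)$ for some $u$, or for $\pi^{-1}(v)$ for some $v\ne s$.

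**Lemma 6.** *If $\pi$ is uniformly random, an algorithm that asks for $\pi(z)$ with probability at least $1/3$ needs a budget of at least $M/4$ queries.*

*Proof.* Let the budget be $q<M$. Each query reveals one pair $(u,\pi(u))$. Until $\pi(z)$ is requested, $z$ is uniform among the at least $M-q$ labels whose image is unknown. The success probability is therefore at most $q/(M-q)$. □

We now construct a Lipschitz map that moves every point that does not involve $z$. Hiding a search problem in a Brouwer map is due to Hirsch, Papadimitriou and Vavasis [14]. We need a version whose points consist of only two labels and four real numbers.

Call a vector $te_u\in\mathbb R^V$ with $t\ge0$ a *ray vector* with label $u$. For ray vectors $x,y$, define the ray vector $x\oplus y$ by
$$(x\oplus y)_u=\big(2x_u+2y_u-|x|-|y|\big)_+.$$
If the labels agree, this is $x+y$. Otherwise it is the longer vector, shortened by the length of the other. In particular, $x\oplus y\le x+y$ coordinatewise, and $\oplus$ commutes with relabeling.

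A *state* is a tuple $\omega=(x,y,\lambda,\mu)$, with $x,y$ ray vectors, whose real part
$$r(\omega)=(|x|,|y|,\lambda,\mu)\quad\text{lies in}\quad B=[0,1]^2\times[0,5]\times[-3,1].$$

Let $\operatorname{cl}$ clip each coordinate to $[0,1]$. Let $J$ be the linear map that zeroes coordinate $s$, and let $\Pi e_u=e_{\pi(u)}$. For a state, put
$$\iota=\operatorname{cl}(1-\lambda),\qquad\theta=\operatorname{cl}(\lambda-2),\qquad g=\tfrac32\min\{\operatorname{cl}(5-\lambda),\operatorname{cl}(\mu+3)\},$$
$$H=\min\{\operatorname{cl}(\lambda-1),\operatorname{cl}(4-\lambda),\operatorname{cl}(\mu+2)\},\qquad h=2H+4x_s-1,$$
$$A=\operatorname{cl}(\mu)\,J\Pi+\operatorname{cl}(-\mu)\,J.$$
At most one term of $A$ is nonzero, so $A$ and $A^\top$ preserve ray vectors. Define the state $F(\omega)=(x^+,y^+,\lambda^+,\mu^+)$ by
$$\begin{aligned}
x^+&=\operatorname{cl}\big(\iota e_s\oplus g(1-\theta)(x\oplus A^\top y)\big),\\
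y^+&=\operatorname{cl}\big(g\theta\,(Jy\oplus Ax)\big),\\
\lambda^+&=\lambda+|x|+|y|-\tfrac12,\quad\text{clipped to }[0,5],\\
\mu^+&=\mu+h,\quad\text{clipped to }[-3,1].
\end{aligned}$$

Evaluating $F$ takes at most two queries. One asks for the image of the label of $x$. The other asks for the preimage of the label of $y$, unless that label is $s$, in which case $A^\top y=0$.

**Lemma 7.** *There are absolute constants $\Lambda\ge1$ and $\gamma\in(0,1/16]$ such that, for all $V$ and $\pi$, the map $F$ is $\Lambda$-Lipschitz in $\ell_1$, and*
$$x_z=0\quad\Longrightarrow\quad|F(\omega)-\omega|\ge16\gamma.$$

*Proof.* Each coordinate of $\oplus$ is Lipschitz in its arguments, and a difference of two ray vectors has at most two nonzero coordinates. So $F$ is a fixed composition of operations that are Lipschitz on bounded sets, with constants independent of $V$ and $\pi$.

We next exclude an exact fixed point with $x_z=0$. Suppose $\omega$ is one. The equation for $y$ gives $y_s=0$.

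*Step 1: $|x|+|y|=1/2$.* If the sum is larger, then $\lambda=5$, so $g=\iota=0$ and $x=y=0$, a contradiction. If it is smaller, then $\lambda=0$, so $y=0$ and $x=\operatorname{cl}(e_s\oplus gx)$. Since $g|x|<1$, this forces $x_s>0$ and then $x=e_s$, again a contradiction. In particular, the clipping in the equations for $x$ and $y$ is inactive.

*Step 2: if $x_s>0$, then $\mu>0$.* Suppose $x_s>0$ and $\mu\le0$. Then $Ax=0$ and $(A^\top y)_s=0$. If $y\ne0$, its equation gives $g\theta=1$. Hence $\iota=0$ and $g(1-\theta)\le1/2$, which yields the impossible $x_s\le x_s/2$. So $y=0$ and $x_s=1/2$. But then $h\ge1$, which forces $\mu=1$.

*Step 3: $g=3/2$, and either $\iota=0$ or $x_s>0$.* If $\mu=-3$, then $g=0$, so $y=0$ and $x=\iota e_s$. This contradicts Steps 1 and 2. Thus $\mu>-3$, which requires $h\ge0$. So $H>0$ or $x_s>0$. If $H>0$, then $1<\lambda<4$ and $\mu>-2$, giving $g=3/2$ and $\iota=0$. If $x_s>0$, then $\mu>0$, and $\lambda<3$ because $\lambda\ge3$ forces $x=0$. Again $g=3/2$.

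*Step 4: $2<\lambda<3$.* If $\theta=1$, then $x=0$ and $y=\frac32y$. If $\theta=0$, then $y=0$ and $x=\iota e_s\oplus\frac32x$, so $|x|\ge\frac32|x|$ by Step 3. Both cases contradict Step 1. So $2<\lambda<3$, and $\iota=0$.

*Step 5: contradiction.* If $-1<\mu<1$, then $H=1$ and $\mu^+>\mu$. So either $\mu=1$, $A=J\Pi$ and $x_z=0$, or $\mu\le-1$, $A=J$ and $x_s=0$. In both cases $A$ relabels a set containing the support of $x$ bijectively onto $V\setminus\{s\}$, with inverse $A^\top$. Put $\psi=x\oplus A^\top y$. Then $A\psi=Ax\oplus y$, and the fixed-point equations give
$$x=g(1-\theta)\psi,\qquad A^\top y=g\theta\psi.$$
Hence $\psi=g\psi$. So $\psi=0$ and $x=y=0$, contradicting Step 1.

It remains to make the displacement uniform. Write $x=te_u$ with $u\ne z$, and $y=t'e_v$. As a function of $(t,t',\lambda,\mu)\in B$, the displacement $|F(\omega)-\omega|$ depends only on which of the five labels
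$$s,\quad u,\quad v,\quad\pi(u),\quad\pi^{-1}(v)$$
are equal. Only finitely many functions therefore arise over all $V,\pi,u,v$. Each is continuous and positive on the compact set $B$, so they have a common positive lower bound. □

### 4.2 The Choice Model

Set
$$\epsilon_0=\frac{2\gamma}{13},\qquad K_\ell=k(1-\epsilon_0)^\ell,\qquad R=8k.$$
Let $L$ be the least integer with $K_L\le k/(4\alpha)$. Then $L=O(\ln\alpha)$ and $K_L\ge k/(8\alpha)$. Fix a finite set $\Gamma\subset B$ such that every point of $B$ is within distance $\gamma$ of $\Gamma$.

**Codes.** For each level $\ell=1,\dots,L$, let
$$d_\ell=\lceil4\gamma K_\ell\rceil,\qquad Q_\ell=\left\lceil\frac{eR}{d_\ell}M^{1/d_\ell}\right\rceil.$$
The fraction of words in $[Q_\ell]^R$ that agree with a given word in at least $d_\ell$ positions is at most $\binom R{d_\ell}Q_\ell^{-d_\ell}\le1/M$. The greedy Gilbert–Varshamov construction therefore gives words $\phi_\ell(u,\cdot)\in[Q_\ell]^R$, one for each $u\in V$, such that
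$$\text{any two of them agree in at most }4\gamma K_\ell\text{ positions.}\tag{3}$$

**Arms.** An arm consists of a *position* $\xi\in[R]$ and, for each level $\ell$, a triple
$$(c_\ell,\sigma_\ell,\sigma'_\ell)\in\Gamma\times[Q_\ell]\times[Q_\ell].$$
The triple is meant to describe a state by its real part and by one code symbol for each of its two labels.

**Lemma 8.** *There is an absolute constant $C_1$ such that the number $n_0$ of these arms satisfies*
$$\ln(n_0/k)\le C_1\ln^2\alpha+C_1\frac\alpha k\ln M.$$

*Proof.* We have $n_0=R\prod_\ell(\#\Gamma\cdot Q_\ell^2)$ and
$$\ln Q_\ell\le O(\ln\alpha)+\frac{\ln M}{4\gamma K_\ell}.$$
Sum over the $O(\ln\alpha)$ levels, using $\sum_\ell K_\ell^{-1}\le1/(\epsilon_0K_L)\le8\alpha/(\epsilon_0k)$. □

We choose
$$M=\left\lfloor(n/k)^{k/(2C_1\alpha)}\right\rfloor.\tag{4}$$
For $C$ large enough, $M\ge2$ and Lemma 8 gives $n_0\le n$. The other $n-n_0$ arms are dummies, which have no position and always receive weight zero.

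**Losses.** At level $\ell$, the loss of a non-dummy arm $a$ against a state $\tau=(x,y,\lambda,\mu)$ is
$$\operatorname{loss}_\ell(a,\tau)=|c_\ell-r(\tau)|+\sum_ux_u\mathbf 1\{\sigma_\ell\ne\phi_\ell(u,\xi)\}+\sum_uy_u\mathbf 1\{\sigma'_\ell\ne\phi_\ell(u,\xi)\}.$$
It lies in $[0,13]$ and is $2$-Lipschitz in $\tau$.

**The winner.** For $f\in[0,1]^V$, define the ray vector
$$\operatorname{lead}(f)_u=\Big(f_u-\max_{v\ne u}f_v\Big)_+.$$
Given a tuple $S$ of at most $k$ arms, we define weight vectors $w_0,\dots,w_L\in[0,1]^n$. Set $w_0(a)=1$ if $a$ occurs in $S$ and exactly one slot of $S$ has its position. Otherwise set $w_0(a)=0$. Then, for $\ell=1,\dots,L$:

1. *Normalize.* Put $\nu=w_{\ell-1}/\max\{|w_{\ell-1}|,K_\ell\}$.
2. *Read a state.* Let $\bar c=\sum_a\nu(a)c_\ell(a)$, which lies in $B$ because $B$ is convex and contains $0$. Let $f_u$ be the $\nu$-mass of the arms with $\sigma_\ell=\phi_\ell(u,\xi)$. Define $f'_u$ likewise from $\sigma'_\ell$. Put
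$$\omega_\ell=\big(\bar c_1\operatorname{lead}(f),\ \bar c_2\operatorname{lead}(f'),\ \bar c_3,\ \bar c_4\big).$$
3. *Set the target.* Put $\tau_\ell=F(\omega_\ell)$.
4. *Reweight.* Put
$$w_\ell(a)=w_{\ell-1}(a)\left(1-\frac{(\operatorname{loss}_\ell(a,\tau_\ell)-2\gamma)_+}{13}\right).$$

For a battle $S$, let $P_\pi(i\mid S)=w_L(a_i)/|w_L|$, or $1/k$ if $w_L=0$. An arm of positive weight occurs exactly once, and the procedure ignores the order of the slots. So $P_\pi$ is a choice model. One run of the procedure takes at most $2L$ queries.

Rewarding agreement with the image of a map is the idea behind imitation games [15], and repeated reweighting is borrowed from boosting [9].

### 4.3 Analysis

Say that $S$ *exposes* $z$ if some state $\omega_\ell$ read from $S$ has $x_z>0$. Running the procedure on such an $S$ asks for $\pi(z)$.

**Lemma 9 (The weight shrinks).** *If $S$ does not expose $z$, then $|w_L|\le k/(4\alpha)$.*

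*Proof.* We show by induction that $|w_\ell|\le K_\ell$. This holds for $\ell=0$. Weights never increase, so we may assume $|w_{\ell-1}|\ge K_\ell$. Then $\nu$ is a probability vector, and each position has $\nu$-mass at most $1/K_\ell$.

Write the two ray vectors of $\tau_\ell$ as $te_u$ and $t'e_v$. By (3), every $u'\ne u$ satisfies $f_{u'}\le1-f_u+4\gamma$. Whether or not $u$ maximizes $f$, we have
$$|\operatorname{lead}(f)-e_u|\le1-f_u+\max_{u'\ne u}f_{u'}\le2(1-f_u)+4\gamma.$$
Consequently,
$$|\bar c_1\operatorname{lead}(f)-te_u|\le|\bar c_1-t|+2t(1-f_u)+4\gamma.$$
The same argument applies to the second ray vector. Adding the bounds gives
$$\begin{aligned}
|\omega_\ell-\tau_\ell|&\le|\bar c-r(\tau_\ell)|+2t(1-f_u)+2t'(1-f'_v)+8\gamma\\
&\le2\,\mathbf E_{a\sim\nu}\operatorname{loss}_\ell(a,\tau_\ell)+8\gamma.
\end{aligned}$$
The left side is at least $16\gamma$ by Lemma 7, so the mean loss is at least $4\gamma$. Reweighting thus removes at least a fraction $2\gamma/13=\epsilon_0$ of the weight. Hence $|w_\ell|\le(1-\epsilon_0)K_{\ell-1}=K_\ell$. □

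A challenger must be chosen before its opponents are drawn. The next lemma shows that the targets can be predicted well enough for this.

**Lemma 10 (The targets are stable).** *There is an absolute constant $C_2$ such that the following hold for every $\ell$, with $\Delta=\alpha^{C_2}/k$.*

*(i) Inserting one arm into a tuple of fewer than $k$ arms changes $\tau_\ell$ by at most $\Delta$.*

*(ii) If $S$ and $S'$ are independent tuples of $k-1$ independent draws from a lottery, then $\mathbf E|\tau_\ell(S)-\tau_\ell(S')|\le5\sqrt k\,\Delta$.*

*Proof.* (i) Compare two runs of level $\ell$ with incoming weights $w$ and $\tilde w$. Put $W=\max\{|w|,K_\ell\}$. Normalization gives $|\nu-\tilde\nu|\le2|w-\tilde w|/W$.

Points of $B$ have norm at most $10$, and $\operatorname{lead}$ is $4$-Lipschitz from $\ell_\infty$ to $\ell_1$. Thus $|\omega_\ell-\tilde\omega_\ell|\le18|\nu-\tilde\nu|$, and
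$$|\tau_\ell-\tilde\tau_\ell|\le36\Lambda\,|w-\tilde w|/W.$$
The outgoing weights therefore differ by at most
$$|w-\tilde w|+\tfrac2{13}|w|\,|\tau_\ell-\tilde\tau_\ell|\le(1+6\Lambda)|w-\tilde w|.$$
An insertion changes $w_0$ by at most $1$. It therefore changes every target by at most $36\Lambda(1+6\Lambda)^L/K_L$. This is at most $\alpha^{C_2}/k$, because $L=O(\ln\alpha)$, $K_L\ge k/(8\alpha)$ and $\alpha\ge2$.

(ii) The Efron–Stein inequality [3] states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\frac12\sum_i\mathbf E(Z-Z^{(i)})^2$, where $Z^{(i)}$ has variable $i$ resampled. By (i), resampling a slot changes $\tau_\ell$ by at most $2\Delta$. Summing the inequality over the coordinates of $\tau_\ell$ gives total variance at most $2k\Delta^2$. Hence
$$\mathbf E\|\tau_\ell(S)-\tau_\ell(S')\|_2^2\le4k\Delta^2.$$
A difference of two states has at most six nonzero coordinates. Its expected $\ell_1$ norm is therefore at most $\sqrt{24k}\,\Delta$. □

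Given a lottery $p$, define a random *challenger* $a$ as follows. Draw a tuple $S'$ of $k-1$ arms from $p$ and an independent uniform position $\xi\in[R]$. For each level $\ell$, let $u,v$ be the labels of $\tau_\ell(S')$, with an arbitrary label for a zero vector. Choose $c_\ell\in\Gamma$ within $\gamma$ of $r(\tau_\ell(S'))$, and set $\sigma_\ell=\phi_\ell(u,\xi)$ and $\sigma'_\ell=\phi_\ell(v,\xi)$. Then
$$\operatorname{loss}_\ell(a,\tau_\ell(S'))\le\gamma\quad\text{for every }\ell.\tag{5}$$

**Lemma 11 (A winner reveals $z$).** *Let $p$ be an $\alpha$-winner of $P_\pi$, let $a$ be its challenger, and let $S$ consist of $k-1$ fresh draws from $p$. For $C$ large enough, the battle $(a,S)$ exposes $z$ with probability at least $1/2$.*

*Proof.* Consider three events.

- $E_1$: no arm of $S$ has position $\xi$.
- $E_2$: $|\tau_\ell(a,S)-\tau_\ell(S')|\le\gamma/2$ for every $\ell$.
- $E_3$: the battle $(a,S)$ does not expose $z$.

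The event $E_1$ fails with probability at most $k/R=1/8$. By Lemma 10, each distance in $E_2$ has mean at most $6\sqrt k\,\Delta$. So $E_2$ fails with probability at most
$$\frac{12L\alpha^{C_2}}{\gamma\sqrt k},$$
which is at most $1/8$ when $k\ge\alpha^C$ and $C$ is large enough.

On $E_1$, the challenger starts with weight $1$. On $E_2$, its loss at each level is at most $2\gamma$ by (5), so it keeps that weight. On $E_3$, the final total weight is at most $k/(4\alpha)$ by Lemma 9. When all three events hold, slot 1 therefore wins with probability at least $4\alpha/k$.

Since $a$ is independent of $S$, the overall winning probability of slot 1 is $\mathbf E\,U_a(p)/k\le\alpha/k$. Hence $\Pr(E_1\cap E_2\cap E_3)\le1/4$, and
$$\Pr(E_3)\le\tfrac14+\tfrac18+\tfrac18=\tfrac12.\qquad\square$$

*Proof of Theorem 5.* Take a successful learner with budget $T$, and let $\pi$ be uniformly random. The arms and codes do not depend on $\pi$. We can therefore run the learner on $P_\pi$, answering each battle with the exact distribution at a cost of at most $2L$ queries.

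From its output $p$, construct the challenger $a$, draw $S$, and run the procedure on $(a,S)$. The whole simulation uses at most $2L(T+2)$ queries. By Lemma 11, it asks for $\pi(z)$ with probability at least $\frac23\cdot\frac12=\frac13$. Lemma 6 gives
$$T\ge\frac M{8L}-2.$$
By (4), $M+1\ge2^{\alpha^{C-1}/(2C_1)}$, whereas $L=O(\ln\alpha)$. For $C$ large enough, it follows that
$$T\ge\sqrt{M+1}\ge(n/k)^{k/(4C_1\alpha)}\ge(n/k)^{k/(C\alpha)}.$$
This proves Theorem 5 and completes the proof of Theorem 2. □

There are $\binom{n+k-1}k$ different battles. When $k$ and $n/k$ are large, a fixed power of that number is needed even for a factor of two.

**Corollary 12.** *There is an absolute constant $C'$ such that, for $k\ge C'$ and $n\ge C'k$,*
$$T(n,k,2)=\binom{n+k-1}{k}^{\Theta(1)}.$$
*Moreover, $T(n,k,2)\ge2^{\Omega(\min\{n,k\})}$ whenever $\min\{n,k\}$ is sufficiently large.*

*Proof.* For $n\ge k$, the binomial coefficient lies between $(n/k)^k$ and $(2en/k)^k$. Theorem 2 then gives the first claim.

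For the second, let $k'=\min\{k,\lfloor n/C'\rfloor\}$. Extend a model on $k'$ slots to $k$ slots by holding its battle among $k'$ uniformly chosen slots, as [19] does for $k'=2$. This preserves every $U_a(p)$, and one small battle simulates one large battle. Hence $T(n,k,2)\ge T(n,k',2)\ge2^{\Omega(k')}$. □

**Remark 1.** The guarantee (2) also holds for the hard models $P_\pi$. So $O(n\ln n)$ battles always suffice to find a *correlated* distribution of opponents that holds every challenger to $2/k$: choose $t$ uniformly, then draw all opponents from $p_t$. The exponential cost comes from asking for a single lottery whose draws are independent.

## 5 CONCLUSION AND FUTURE WORK

Under pairwise-subset and random utility models, a lottery that holds every challenger near its fair share can be learned with a budget independent of the battle size. Under arbitrary choice models, in the range of Theorem 2, the cost is $(n/k)^{\Theta(k/\alpha)}$. This gives a precise statistical form to the intractability anticipated in [19].

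Several questions remain. The constant $C$ comes from a compactness argument and is not explicit, and we do not know whether the leading exponent $k/\alpha$ of *Battling-Filler* is exact. The restriction $\alpha\le k^{1/C}$ arises because sampling error grows across the levels in Lemma 10, and larger factors remain open. For $k$ much larger than $n$, Corollary 12 gives only a lower bound. Finally, the hard models are built for the purpose. It would be useful to know which behavioral assumptions weaker than random utility restore a polynomial budget.
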